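\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Coreset Bounds for $(k,z)$-Clustering\\ with a Prescribed Cost Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost curve of a dataset, or its elbow plot, is the sequence $\OPT_1,\OPT_2,\ldots$ of its optimal clustering costs. Hu, Huang, Li, and Xu (2026) determined the worst-case size of coresets for $(k,z)$-clustering. Their hard Euclidean instances have a very particular curve: a cliff followed by a plateau. We ask what happens for other curves, and give the answer for every curve and every fixed $z\ge1$.

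For Euclidean $k$-means, write $f(j)=\OPT_j/\OPT_k$. The best error that a coreset of $N$ points can guarantee for datasets with this curve is
\[
\Bigl(\frac kN\,\sup_{1\le j\le N/k}\min\bigl\{f(j),\ jf(N),\ \sqrt{jf(N)}\bigr\}\Bigr)^{1/2},
\]
up to polylogarithmic factors in the error and constant factors in the numbers of points and centers. In particular, size $\Gamma k\eps^{-2}$ can be necessary only if about $\Gamma^2$ centers still cost about $\Gamma$ times more than $k$ centers. We obtain a corresponding formula for doubling metrics. The known worst-case sizes arise from the extreme curves.

The lower bounds plant a hard instance beneath the curve of an arbitrary dataset. The upper bounds come from one algorithm, which repeatedly moves weight within pairs of light points and uses neither $k$ nor $\eps$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about how the size of a coreset for $(k,z)$-clustering depends on the optimal costs of the data at other numbers of centers. The real power $z\ge1$ is fixed.\footnote{Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $z$. Logarithms are in base two. Tildes hide powers of $\log(2k/\eps)$, and of $\log(2D)$ in doubling dimension $D$.}

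\paragraph{$(k,z)$-clustering.}
A \emph{dataset} is a finite set $X$ with positive weights $u_x$. It lies either in a Euclidean space of any dimension or in a finite metric space. A \emph{query} is a nonempty finite set $C$ of centers from that space. We write
\[
\cost(X,C)=\sum_{x\in X}u_x\,d^z(x,C),\qquad \OPT_j(X)=\min_{|C|\le j}\cost(X,C).
\]
The choice $z=1$ gives $k$-median and $z=2$ gives $k$-means. A metric space has doubling dimension at most $D$ if $2^D$ balls of radius $r/2$ always suffice to cover a ball of radius $r$.

\paragraph{Coresets.}
A coreset is a small weighted sample that can answer every query in place of the data~\cite{HM04,FL11}.

\begin{definition}[Coreset]
An \emph{$\eps$-coreset} of $X$ for $k$ centers is a subset $S\subseteq X$ with nonnegative weights such that $|\cost(S,C)-\cost(X,C)|\le\eps\,\cost(X,C)$ whenever $|C|\le k$. Let $\err_k(X,N)$ be the infimum of those $\eps$ for which there is such a subset with at most $N$ points.
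\end{definition}

\paragraph{Coreset sizes.}
The worst case is now understood. Following~\cite{CSS21,CLSS22,CLSSS22,HLW24}, Hu, Huang, Li, and Xu~\cite{HHLX26} showed that the optimal sizes are
\begin{equation}\label{eq:worst}
\widetilde\Theta\bigl(k\eps^{-2}\min\{k^{z/(z+2)},\eps^{-z}\}\bigr)
\qquad\text{and}\qquad
\widetilde\Theta\bigl(kD\min\{k^{1-2/z}\eps^{-2},\eps^{-z}\}\bigr).
\end{equation}
The first bound is for Euclidean space. The second is for doubling dimension $D\gtrsim\log(2/\eps)$, with $z\ge2$ and small $\eps$. Both can be superlinear in $k$.

\paragraph{Cost curves.}
A common way to choose $k$ is to plot the \emph{cost curve} $j\mapsto\OPT_j(X)$. The hard $k$-means instance of~\cite{HHLX26} would stand out in such a plot. Its cost falls by a factor of $\Omega(\sqrt k)$ while the number of centers merely doubles, and then it stays flat. This suggests that a dataset with a gentler curve may have a smaller coreset.

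Individual values of the curve are known to help. Moving each point to its center in a good $N$-center solution gives error $O((\OPT_N/\OPT_k)^{1/z})$, which is the principle behind~\cite{HM04}. Lightweight coresets have an additive error proportional to $\OPT_1$~\cite{BLK18}. For $k$-means, size $\widetilde O(k\eps^{-2})$ suffices if $\OPT_{k-1}\ge(1+\Omega(1))\OPT_k$~\cite{BCPSS24}. We know of no result that uses the whole curve.

\begin{quote}
\textbf{Problem 1.} \emph{Given the cost curve of a Euclidean dataset, what is the best coreset size that can be guaranteed? Which curves force a superlinear dependence on $k$?}
\end{quote}

\begin{quote}
\textbf{Problem 2.} \emph{What is the answer in doubling metrics? Does it depend on the same features of the curve?}
\end{quote}

\subsection{Our Contributions}

We answer both problems, reading the curve up to a factor of two along each axis.

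\begin{definition}[Following a curve]
A dataset $X'$ \emph{follows the curve of} $X$ if
\[
\OPT_j(X)\le\OPT_j(X')\le2\,\OPT_{\lceil j/2\rceil}(X)\qquad\text{for all integers }j\ge1.
\]
\end{definition}

Every dataset follows its own curve. Fix $X$ and integers $k\le N<|X|$. For real $j\ge1$, put
\[
f(j)=\OPT_{\lfloor j\rfloor}(X)/\OPT_k(X).
\]
Then $f$ is nonincreasing, $f(k)=1$, and $0<f(N)\le1$.

\begin{definition}[Error of a curve]\label{def:E}
A triple of reals $B,h,R\ge1$ is \emph{admissible} at $N$ if
\[
\text{(A1) } B\le f(B),\qquad
\text{(A2) } B\le R^zf(N),\qquad
\text{(A3) } h\le R^2\ \text{ and }\ Bh^{z/2}\le R^zf(Bh).
\]
Taking the supremum over admissible triples, define
\begin{equation}\label{eq:E}
E(N)=\sup\ \frac1R\min\Bigl\{1,\sqrt{kBh/N}\Bigr\}.
\end{equation}
For $D\ge1$, define $E_D(N)$ in the same way, with (A3) replaced by $h\le D$.
\end{definition}

\begin{theorem}[Optimal Euclidean coresets for every curve]\label{thm:euclid}
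There is a constant $c$, depending only on $z$, with the following property. Let $X$ be a Euclidean dataset, let $2\le k\le N<|X|$, and put $\eps=E(N)$.
\begin{enumerate}
\item[(a)] Every Euclidean dataset $X'$ that follows the curve of $X$ satisfies
\[
\err_k(X',cN)\lesssim\eps\log^{c}(2k/\eps).
\]
\item[(b)] Some Euclidean dataset $X'\supseteq X$ that follows the curve of $X$ satisfies
\[
\err_{2k}(X',N/4)\gtrsim\frac{\eps}{\log^2(2/\eps)}
\qquad\text{and, if $k\ge8$,}\qquad
\err_{k}(X',N/4)\gtrsim\frac{\eps}{f(k/2)\log^2(2/\eps)}.
\]
\end{enumerate}
\end{theorem}

Thus the bounds match for every curve if one allows a factor of two in the number of centers. They match at the same $k\ge8$ whenever $f(k/2)=O(1)$. For $k$-median and $k$-means, the supremum reduces to a single scan of the curve.

\begin{corollary}[Closed form for $z\le2$]\label{cor:closed}
If $1\le z\le2$, then
\begin{equation}\label{eq:closed}
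E(N)^2=\frac kN\,\sup_{1\le j\le N/k}\min\Bigl\{f(j),\ f(j)^{2/z},\ jf(N)^{2/z},\ j^{\frac z{z+2}}f(N)^{\frac2{z+2}}\Bigr\}.
\end{equation}
In particular, for every $0<\eps<1$, the dataset $X$ has an $\eps$-coreset of size
\[
\widetilde O\bigl(k\eps^{-2}\min\{\Gamma,\eps^{-z}\}\bigr),
\qquad\text{where}\quad
\Gamma=\sup_{j\ge1}\min\bigl\{f(j),\,j^{z/(z+2)}\bigr\}\le k^{z/(z+2)}.
\]
\end{corollary}

The cliff in the instance of~\cite{HHLX26} is therefore unavoidable. A dataset can need $\widetilde\Omega(k^{3/2}\eps^{-2})$ points for $k$-means only if its cost drops by a factor of $\widetilde\Omega(\sqrt k)$ between $\widetilde\Omega(k)$ centers and $k$ centers. Table~\ref{tab:examples} gives further examples. Its last row shows that the curve to the right of $k$ can also lower the exponent of $1/\eps$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
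\toprule
Curve & $k$-median & $k$-means\\
\midrule
Unrestricted~\cite{HHLX26} & $k\eps^{-2}\min\{k^{1/3},\eps^{-1}\}$ & $k\eps^{-2}\min\{k^{1/2},\eps^{-2}\}$\\
\midrule
$f(j)\asymp1+\Lambda(1-j/k_0)_+$ & $k\eps^{-2}\min\{\Lambda,k_0^{1/3},\eps^{-1}\}$ & $k\eps^{-2}\min\{\Lambda,k_0^{1/2},\eps^{-2}\}$\\
$f(j)\asymp1+(k/j)^\beta$ & $k\eps^{-2}\min\{k^{\beta/(3\beta+1)},\eps^{-1}\}$ & $k\eps^{-2}\min\{k^{\beta/(2\beta+1)},\eps^{-2}\}$\\
$f(j)\asymp k/j$ & $\min\{k\eps^{-1},k^{9/7}\eps^{-6/7}\}$ & $\min\{k\eps^{-2},(k/\eps)^{4/3}\}$\\
\bottomrule
\end{tabular}
\caption{Optimal Euclidean coreset sizes for $k\ge8$, up to polylogarithmic factors. Here $\Lambda\ge1$, $2\le k_0\le k/2$, and $\beta>0$ is a constant. Each shape is assumed for $j$ up to a sufficiently large polynomial in $k/\eps$. The last three rows follow from Theorem~\ref{thm:euclid} and~\eqref{eq:closed}. They are tight at the same $k$.}
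\label{tab:examples}
\end{table}

\begin{theorem}[Optimal coresets in doubling metrics for every curve]\label{thm:doubling}
There is a constant $c$, depending only on $z$, with the following property. Let $X$ be a dataset in a finite metric space of doubling dimension at most $D$, where $D\ge1$. Let $2\le k\le N<|X|$, and put $\eps=E_D(N)$. Consider datasets $X'$ that follow the curve of $X$ and lie in finite metric spaces of doubling dimension at most $D+1$.
\begin{enumerate}
\item[(a)] Every such $X'$ satisfies $\err_k(X',cN)\lesssim\eps\log^c(2kD/\eps)$.
\item[(b)] If $D\ge c\log N$, some such $X'\supseteq X$ satisfies $\err_{2k}(X',N/4)\gtrsim\eps$. If $k\ge8$, it also satisfies $\err_k(X',N/4)\gtrsim\eps/f(k/2)$.
\end{enumerate}
\end{theorem}

Let $\kappa=\sup\{B\ge1:B\le f(B)\}$, which is at most $k$. For $N\ge kD$ we have
\begin{equation}\label{eq:closedD}
E_D(N)=f(N)^{1/z}\cdot
\begin{cases}
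\sqrt{kD/N},&z\le2,\\
\min\bigl\{\sqrt{\kappa^{1-2/z}kD/N},\ (kD/N)^{1/z}\bigr\},&z>2.
\end{cases}
\end{equation}
So only two features of the curve matter in doubling metrics. The factor $k^{1-2/z}$ in~\eqref{eq:worst} becomes $\kappa^{1-2/z}$. For $z\le2$, the curve to the left of $k$ does not enter the formula at all, in contrast with Euclidean space.

Both theorems concern the worst dataset with a given curve, and a particular dataset may be easier. They also do not imply the stability bound of~\cite{BCPSS24}, whose hypothesis distinguishes $k-1$ centers from $k$.

\subsection{Technical Overview}

\paragraph{Reading the formula from a hard instance.}
We start from the Euclidean construction of~\cite{HHLX26}, which builds on~\cite{HLW24}, and let its scales vary independently. Take $B$ copies at mutual distance about $R$. Each copy has $h$ groups at mutual distance about $\sqrt h$, and each group has diameter about $1$. There are about $N$ points in total. A query spends $\Theta(k)$ centers on one copy, all at distance about $R$ from it. If $h\le R^2$, each center can change its distance to each group by about $\pm1$, with independent signs. A center serves $q\asymp N/(kBh)$ points of a group. Omitting half the points then causes relative error about $1/(R\sqrt q)$, which is the quantity in~\eqref{eq:E}.

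Give this instance total mass $B/R^z$, so that the chosen copy costs about $1$. Its cost curve is a staircase with heights $B$, $Bh^{z/2}/R^z$ and $B/R^z$, ending at $B$, $Bh$ and $N$ centers. The three conditions on $f$ in Definition~\ref{def:E} say that this staircase fits under the curve of $X$. We can then add the instance to $X$.

\paragraph{Two centers per label.}
In~\cite{HHLX26}, each sign test is a parity, realized with $\Theta(\log q)$ centers. This exceeds our budget when $k$ is small. We write parity as a combination of threshold functions, and realize one threshold with two centers. One center carries the signs and the other carries the test direction. The cost differences are then independent of the direction, so all powers $z$ are handled together.

\paragraph{The obstacle for the upper bound.}
The usual constructions sample around one approximate solution. Here we need solutions $A_1,A_2,A_4,\ldots$ of all sizes, since different queries call for different ones. Grouping points by their distances to all these solutions creates too many groups. Moreover, the curve controls only average distances, while individual weights and distances can vary without bound.

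\paragraph{Thinning only the light points.}
We remove a constant fraction of the points in each round, so we may leave any small fraction untouched. We leave the points that contribute much more than their share to the cost of some $A_j$. We also leave the heaviest points in each cluster of each $A_j$. The remaining points are paired with close neighbors, and a random sign moves weight within each pair.

Every paired point now has many heavier points near it, at every scale. A query that is far from such a point must also pay for those heavier points. Hence a query of bounded cost can be far from the paired points of only a few clusters. This bounds the metric entropy of the queries, and chaining bounds their error. The resulting bound is the value of an admissible triple, so it matches the planted instance.

\subsection{Other Related Work}

\paragraph{Coresets beyond the worst case.}
Feldman, Schmidt, and Sohler~\cite{FSS20} obtain $k$-means summaries by refining a clustering until its cost stops falling. Recent papers study when uniform sampling suffices~\cite{CK26,HHX26}, gains from determinantal sampling~\cite{CMRT26}, and coresets with a weaker guarantee~\cite{PSS26}. We keep the strong guarantee and restrict the input only through its optimal costs.

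\paragraph{Sources of the techniques.}
Labels, opposite queries, the four-wise sign family and the doubling gadget are adapted from~\cite{HLW24,HHLX26}. Halving by random signs on a matching is classical~\cite{MWW93,Phi13}. Related iterations appear in~\cite{Tal90}, and for $1$-median in~\cite{HHHW23}. Transferring weight within a pair is akin to the pivotal method~\cite{DT98}. Counting the clusters far from a query, and describing a center through those clusters and a residual, follows~\cite{CLSSS22,HLW24}. Measuring a center from its nearest data point is borrowed from terminal embeddings~\cite{NN19}.

\section{Euclidean lower bound}\label{sec:lower}

This section proves Theorem~\ref{thm:euclid}(b). The proof allows arbitrary real coreset weights. Translating the points and rescaling distances or weights changes neither $f$ nor any relative error. We therefore assume that $X$ lies in the unit ball and that $\OPT_k(X)=1$. Optimal centers for $X$ can be taken in the unit ball.

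\subsection{Construction of the dataset}\label{sec:dataset}

Choose an admissible triple whose value in~\eqref{eq:E} is at least $\eps/2$. If $Bh>N/k$, lower $h$ and then $B$ until $Bh=N/k$. This keeps the value, and by Lemma~\ref{lem:E}(i) it keeps admissibility. So we may assume $Bh\le N/k$. Set
\[
B_0=\lceil B/4\rceil,\qquad h_0=\lceil h/4\rceil,\qquad m=\max\{1,\lfloor k/8\rfloor\},\qquad q=\Bigl\lfloor\frac N{B_0h_0m}\Bigr\rfloor.
\]
Then $B_0\le B$, $h_0\le h$, $q\ge1$ and $q\asymp N/(kBh)$. Consequently
\begin{equation}\label{eq:params}
N/2<B_0h_0mq\le N,\qquad \frac1{R\sqrt q}\asymp\eps,\qquad L:=\lceil3\log q\rceil+1\lesssim\log(2/\eps).
\end{equation}

The following variant of~\cite[Lemma~2.1]{HHLX26} is proved in Section~\ref{sec:signs}.

\begin{lemma}[Sign family]\label{lem:signs}
There are distinct words $y_1,\ldots,y_q\in\{0,1\}^L$ with the following property. For $\xi\in\{0,1\}^L$, let $\ell(s;\xi)=\ip{y_s}{\xi}\in\{0,\ldots,L\}$. If $\xi$ is uniform, then
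\[
\Ex_\xi\Bigl|\sum_{s=1}^qa_s(-1)^{\ell(s;\xi)}\Bigr|\ge\|a\|_2/\sqrt3\qquad\text{for every }a\in\R^q.
\]
\end{lemma}

Enlarge the space by a copy of $\R^L$ and by further orthonormal directions $g_b$ for $b\in[B_0]$, $e_j$ for $j\in[h_0]$, $v_i$ for $i\in[m]$, and $e_*$. The set $G$ consists of the points
\[
p_{b,j,i,s}=10R\,g_b+\sqrt{h_0}\,e_j+v_i+y_s/\sqrt L,\qquad b\in[B_0],\ j\in[h_0],\ i\in[m],\ s\in[q].
\]
We call $b$ the \emph{copy}, $j$ the \emph{group}, and $i$ the \emph{label}. Each point has weight $\omega/|G|$, where $\omega=B/(13R)^z$. Let $X'=X\cup G$.

\begin{claim}\label{clm:curve}
$X'$ follows the curve of $X$.
\end{claim}

\begin{proof}
Clearly $\OPT_n(X')\ge\OPT_n(X)$ for every $n$. For the other inequality, consider four ways to serve $G$.
\begin{enumerate}
\item Any center in the unit ball is within $13R$ of all of $G$. The cost is at most $B\le f(B)$.
\item The $B_0$ \emph{copy centers} $10Rg_b$ serve each point within distance $\sqrt{3h}$. The cost is at most $Bh^{z/2}/R^z\le f(Bh)$.
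\item The $B_0h_0$ \emph{group centers} $10Rg_b+\sqrt{h_0}e_j$ serve each point within distance $\sqrt2$. The cost is at most $B/R^z\le f(N)$.
\item With $|G|$ centers the cost is zero.
\end{enumerate}
Given $n$ centers, place $\lceil n/2\rceil$ of them optimally for $X$. Use the last option that the other $\lfloor n/2\rfloor$ centers can afford. In options 1, 2 and 3, this means that $\lceil n/2\rceil$ is at most $B$, $Bh$ and $N$, respectively. In each case $G$ costs at most $f(\lceil n/2\rceil)=\OPT_{\lceil n/2\rceil}(X)$.
\end{proof}

\subsection{A family of query center sets}\label{sec:queries}

Fix a weighted subset $S\subseteq X'$ with $|S|\le N/4$. Since $|G|>N/2$, some copy has at least half its points outside $S$. Call this copy \emph{active} and number it $1$. We describe its points and centers in local coordinates, with origin $10Rg_1$.

A query $C(\sigma,\xi,t)$ is specified by $\sigma\in\{-1,1\}^{h_0\times m}$, $\xi\in\{0,1\}^L$ and $t\in\{0,\ldots,L\}$. It has three parts.
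\begin{itemize}
\item It contains a fixed optimal solution for $X$ with $k_1$ centers, where $k_1\in\{k,\lfloor k/2\rfloor\}$.
\item In the inactive copies, it contains the group centers if $Bh\le k$, and the copy centers otherwise. Since $B_0-1<B/4$ and $B\le k$, this part has fewer than $k/4$ centers. It serves these copies at cost at most $f(N)\le1$ in the first case, and at most $f(Bh)\le1$ in the second.
\item For each label $i$, it contains the two active centers
\[
c_i=2Rv_i+\frac{R}{4L\sqrt{h_0}}\sum_j\sigma_{ji}e_j+\alpha e_*,
\qquad
c_i'=2Rv_i-\frac{R}{\sqrt L}\,\xi+\alpha'e_*.
\]
Here $\alpha,\alpha'\ge0$ are chosen so that $\|c_i\|^2=8R^2$ and $\|c_i'\|^2=8R^2-(2t-1)R/L$. This is possible because both targets lie in $[6R^2,9R^2]$, while the other terms have squared norm at most $5R^2$.
\end{itemize}
The last two parts together have at most $k$ centers, and at most $k/2$ if $k\ge8$. Thus $k_1=k$ gives at most $2k$ centers in total. For $k\ge8$, the choice $k_1=\lfloor k/2\rfloor$ gives at most $k$.

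\begin{claim}[Nearest centers and costs]\label{clm:costs}
Let $p$ be the active point with indices $j,i,s$. Put $\ell=\ell(s;\xi)$ and $Q_p=\|p\|^2+8R^2-4R\in[4R^2,11R^2]$. Then
\[
d^2(p,C(\sigma,\xi,t))=
\begin{cases}
Q_p-\sigma_{ji}R/(2L),&\ell\ge t,\\
Q_p+(2\ell-2t+1)R/L,&\ell<t.
\end{cases}
\]
The costs of all other points do not depend on $\sigma$, and $\cost(X',C(\sigma,\xi,t))\lesssim f(k_1)$.
\end{claim}

\begin{proof}
In local coordinates $\|p\|^2\le h+2\le3R^2$, so $p$ is within $5R$ of every active center. Every point outside the active copy is within $2R$ of a center from the first two parts. The $g_1$-coordinate separates the active points and centers from all others by at least $9R$. Hence the active centers serve exactly the active copy.

For any label $i'$, expanding the squares gives
\begin{align*}
\|p-c_{i'}\|^2&=Q_p+4R\,\one[i'\ne i]-\sigma_{ji'}R/(2L),\\
\|p-c'_{i'}\|^2&=Q_p+4R\,\one[i'\ne i]+(2\ell-2t+1)R/L.
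\end{align*}
For $i'\ne i$, both values are at least $Q_p+2R$, which exceeds $\|p-c_i\|^2$. The odd integer $2\ell-2t+1$ is positive exactly when $\ell\ge t$. So $c_i$ is nearest in that case, and $c_i'$ is nearest otherwise.

The active copy costs at most $(5R)^z\omega/B_0\le4$. The inactive copies cost at most $1$. The set $X$ costs at most $f(k_1)$, and $f(k_1)\ge1$.
\end{proof}

\subsection{Coreset error}\label{sec:error}

Write the coreset weight of an active point $p$ as $w_p\omega/|G|$, with $w_p=0$ if $p\notin S$. For $p=p_{1,j,i,s}$, define
\[
\gamma_p=\Bigl(Q_p+\frac R{2L}\Bigr)^{z/2}-\Bigl(Q_p-\frac R{2L}\Bigr)^{z/2}\asymp\frac{R^{z-1}}L,
\qquad a^{ji}_s=(w_p-1)\gamma_p.
\]
These numbers do not depend on $\sigma$, $\xi$ or $t$. Let $\Delta(C)=\cost(S,C)-\cost(X',C)$. By Claim~\ref{clm:costs},
\begin{equation}\label{eq:gap}
\Delta(C(-\sigma,\xi,t))-\Delta(C(\sigma,\xi,t))=\frac\omega{|G|}\sum_{j,i}\sigma_{ji}\sum_sa^{ji}_s\,\one[\ell(s;\xi)\ge t].
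\end{equation}
For the best $\sigma$, the double sum equals $T(\xi,t):=\sum_{j,i}\bigl|\sum_sa^{ji}_s\one[\ell(s;\xi)\ge t]\bigr|$.

For $0\le\ell\le L$ we have $(-1)^\ell=\one[\ell\ge0]+2\sum_{t=1}^L(-1)^t\one[\ell\ge t]$. The triangle inequality and Lemma~\ref{lem:signs} therefore give
\[
(2L+1)\max_{\xi,t}T(\xi,t)\ge\Ex_\xi\sum_{j,i}\Bigl|\sum_sa^{ji}_s(-1)^{\ell(s;\xi)}\Bigr|\ge\frac1{\sqrt3}\sum_{j,i}\|a^{ji}\|_2.
\]
Let $n_{ji}\le q$ count the omitted active points with group $j$ and label $i$. Then $\|a^{ji}\|_2\gtrsim\sqrt{n_{ji}}\,R^{z-1}/L$, and
\begin{equation}\label{eq:omit}
\sum_{j,i}\sqrt{n_{ji}}\ge\frac1{\sqrt q}\sum_{j,i}n_{ji}\ge\frac{|G|}{2B_0\sqrt q}.
\end{equation}
So for some $\sigma,\xi,t$, the difference~\eqref{eq:gap} is at least a constant times
\[
\frac{\omega R^{z-1}}{B_0L^2\sqrt q}\asymp\frac1{L^2R\sqrt q}\gtrsim\frac{\eps}{\log^2(2/\eps)},
\]
by~\eqref{eq:params}. One of the two queries has absolute error at least half this difference, and its true cost is $O(f(k_1))$. The two choices of $k_1$ give the two bounds of Theorem~\ref{thm:euclid}(b).\qed

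\subsection{Proof of Lemma~\ref{lem:signs}}\label{sec:signs}

Choose the words one at a time, avoiding all earlier words and all sums modulo two of three earlier words. This is possible since $2^L\ge2q^3>q+\binom q3$. No two and no four distinct words then sum to zero modulo two. Hence a product of two or four distinct signs $(-1)^{\ell(s;\xi)}$ has mean zero.

For $Z=\sum_sa_s(-1)^{\ell(s;\xi)}$, it follows that $\Ex Z^2=\|a\|_2^2$ and $\Ex Z^4\le3\|a\|_2^4$. H\"older's inequality $\Ex Z^2\le(\Ex|Z|)^{2/3}(\Ex Z^4)^{1/3}$ finishes the proof.\qed

\section{Lower bound in doubling metrics}\label{sec:doubling}

We prove Theorem~\ref{thm:doubling}(b) by planting a version of the gadget in~\cite[Section~3]{HHLX26}. Rescale so that the space containing $X$ has diameter at most $1$ and $\OPT_k(X)=1$. Define $B_0,h_0,m,q,L,\omega$ as in Section~\ref{sec:dataset}, starting from a triple for $E_D(N)$. The relations~\eqref{eq:params} still hold.

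\subsection{Construction of the ambient metric}

Copy $b\in[B_0]$ has data points $p_{b,j,i,s}$, each of weight $\omega/|G|$, where $G$ is the set of all these data points. It also has candidate centers $c_{b,i,\sigma,\xi}$ for $i\in[m]$, $\sigma\in\{-1,1\}^{h_0}$ and $\xi\in\{0,1\}^L$. Within a copy, distinct data points are at distance $2$, distinct candidates are at distance $2$, and
\[
d(p_{b,j,i,s},c_{b,i',\sigma,\xi})=
\begin{cases}2R-\sigma_j(-1)^{\ell(s;\xi)},&i'=i,\\ 2R+1,&i'\ne i.\end{cases}
\]
Each copy is at distance $4R$ from every other copy and from the original space.

A triangle inside a copy is either equilateral, or has one side $2$ and two sides in $[2R-1,2R+1]$. Each copy has diameter at most $3R$. So these distances form a metric.

The number of new points is at most $N+N\cdot2^{D/4+1}\cdot4N^3$, which is at most $2^D$ when $D\ge c\log N$. In any ball, cover the new points one by one. If the ball is centered in the original space, its original points need at most $2^D$ balls of half the radius. If it is centered at a new point, it either misses the original space or has radius at least $4R$, and then one ball suffices. The doubling dimension is thus at most $D+1$.

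Let $X'=X\cup G$. New points are useless as centers for $X$, so $\OPT_n(X')\ge\OPT_n(X)$. An original center serves $G$ at cost at most $B\le f(B)$. One data point per copy serves $G$ at cost at most $B/R^z\le f(N)$. As in Claim~\ref{clm:curve}, with options 2 and 3 merged, $X'$ follows the curve of $X$.

\subsection{Query center sets and coreset error}

Given $S$ with $|S|\le N/4$, choose the active copy as before. For $\sigma\in\{-1,1\}^{h_0\times m}$, let $C(\sigma,\xi)$ consist of $k_1$ optimal centers for $X$, one data point from each inactive copy, and the candidates $c_{1,i,(\sigma_{ji})_j,\xi}$ for $i\in[m]$. This uses no more centers than Section~\ref{sec:queries} allows. The active point $p_{1,j,i,s}$ is at distance $2R-\sigma_{ji}(-1)^{\ell(s;\xi)}$ from the query. All other costs are independent of $\sigma$, and the total cost is $O(f(k_1))$.

Put $\gamma=(2R+1)^z-(2R-1)^z\asymp R^{z-1}$. In the notation of Section~\ref{sec:error},
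\[
\Delta(C(-\sigma,\xi))-\Delta(C(\sigma,\xi))=\frac{\omega\gamma}{|G|}\sum_{j,i}\sigma_{ji}\sum_s(w_{p_{1,j,i,s}}-1)(-1)^{\ell(s;\xi)}.
\]
By Lemma~\ref{lem:signs} and~\eqref{eq:omit}, some $\xi$ and $\sigma$ make this at least a constant times $\omega\gamma/(B_0\sqrt q)\asymp\eps$. The choices $k_1=k$ and $k_1=\lfloor k/2\rfloor$ prove Theorem~\ref{thm:doubling}(b).\qed

\section{Upper bounds}\label{sec:upper}

We prove part (a) of both theorems together. In the doubling case, $E$ stands for $E_D$. In the Euclidean case, read $D=1$ wherever $D$ appears in a bound common to both cases.

\subsection{Coreset construction and proof of the upper bounds}

Let $X'$ follow the curve of $X$. For each power of two $j\ge1$, fix an optimal solution $A_j$ for $X'$ with at most $2j$ centers, called \emph{anchors}. Then $\cost(X',A_j)\le2\OPT_j(X)$. Starting from $X'$, we repeat the following round while the number of points exceeds a large constant $n_0\ge16$.

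\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1. One round of thinning}\par\smallskip
\textbf{Input:} a dataset $Y$ with $n$ points and weights $u_x$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Let $\lambda=\log n$, and let $M$ be the largest power of two with $M\le n/8$. The \emph{levels} are $j=1,2,4,\ldots,M$. At each level, partition $Y$ into \emph{$j$-clusters} by nearest anchor in $A_j$.
\item Call $x$ \emph{typical} if $u_xd^z(x,A_j)\le8\lambda\,\cost(Y,A_j)/n$ at every level $j$.
\item At every level $j$ and in every $j$-cluster, mark the $\lfloor n/(16\lambda j)\rfloor$ heaviest typical points, or all typical points if there are fewer.
\item Within each $M$-cluster, split the unmarked typical points into pairs, leaving at most one.
\item For each pair $e=(x,y)$, put $\mu_e=\min\{u_x,u_y\}$ and draw an independent uniform sign $\sigma_e$. Replace the two weights by $u_x+\sigma_e\mu_e$ and $u_y-\sigma_e\mu_e$.
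\item Return the dataset $Y^+$ of points whose weight is positive.
\end{enumerate}
\hrule
\end{minipage}
\medskip

\begin{lemma}[Guarantee for one round]\label{lem:round}
Suppose that $n>n_0$ and that
\begin{equation}\label{eq:hyp}
\cost(Y,A_j)\le20\lambda^2\,\OPT_j(X)\qquad\text{at every level }j.
\end{equation}
Then $\OPT_M(X)>0$. With probability at least $1-n^{-2}$, we have $|Y^+|\le15n/16$, and for every $k\le M$ and every query with $|C|\le k$,
\[
|\cost(Y^+,C)-\cost(Y,C)|\lesssim E(M)\,\log^{c_1}\!\Bigl(\frac{2M}{f(M)}\Bigr)\bigl(\OPT_k(X)+\cost(Y,C)\bigr).
\]
Here $f$ and $E$ are those of $X$ and $k$, and $c_1$ is a constant.
\end{lemma}

We first deduce the theorems and prove the lemma afterwards.

\begin{proof}[Proof of Theorems~\ref{thm:euclid}(a) and~\ref{thm:doubling}(a)]
Let $Y_0=X',Y_1,\ldots$ be the successive datasets. Step 5 is unbiased, so $\cost(Y_t,A_j)$ is a nonnegative martingale in $t$. By the maximal inequality, it ever exceeds $10\log^2(2j)$ times its initial value with probability at most $1/(10\log^2(2j))$. These probabilities sum to $\pi^2/60$ over the powers of two. Outside these events, \eqref{eq:hyp} holds in every round.

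Until the conclusion of Lemma~\ref{lem:round} first fails, the sizes strictly decrease. Hence the probability of a first failure while~\eqref{eq:hyp} holds is at most $\sum_{n>n_0}n^{-2}\le1/16$. Fix an outcome in which every round succeeds.

Let $S$ be the first $Y_t$ with at most $n_0N$ points. Every earlier round has $M>n/16\ge N\ge k$, so $E(M)\le\eps$ by Lemma~\ref{lem:E}(ii). Each value of $M$ occurs in $O(1)$ rounds. Put $\zeta_M=M/f(M)$ and $\zeta_*=k^2D\eps^{-z-2}$. Let $\eps_t$ be the coefficient of $\OPT_k(X)+\cost(Y_t,C)$ in the error bound for round $t$. By Lemma~\ref{lem:E}(iii),
\[
\sum_t\eps_t\lesssim\eps\sum_M\log^{c_1}(2\zeta_M)\min\bigl\{1,(\zeta_*/\zeta_M)^{1/(z+2)}\bigr\}\lesssim\eps\log^{c_1+1}(2\zeta_*).
\]
The last step uses $\zeta_{2M}\ge2\zeta_M\ge2$.

If $\sum_t\eps_t>1$, the claimed bound is trivial, since the empty set has error $1$. Otherwise $\OPT_k(X)+\cost(Y_t,C)$ grows by a total factor of at most $e$. Its initial value is at most $2\cost(X',C)$, since $\OPT_k(X)\le\OPT_k(X')$. Therefore $S$ has relative error at most $2e\sum_t\eps_t$.
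\end{proof}

The outcome fixed in this proof depends on neither $k$ nor $N$. One nested sequence of weighted subsets thus attains every nontrivial bound in part (a) at once.

\subsection{Covering the distances to one center}

The next lemma is the only place where we use more than the triangle inequality. It puts no restriction on the ratios between the multipliers $m_x$.

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $P$ be a set of at most $n$ points with multipliers $m_x>0$, and let $\rho,\eta>0$. The ambient space can be partitioned into $\mathcal N$ classes so that, for every $x\in P$, the function $c\mapsto\min\{m_xd(x,c),\rho\}$ varies by $O(\eta)$ on each class, and $\log\mathcal N\lesssim H\log(2n+\rho/\eta)$. We may take any of the following values of $H$.
\begin{enumerate}
\item[(i)] $H=D$, in doubling dimension at most $D+1$.
\item[(ii)] $H=\rho^2/\eta^2$, in Euclidean space.
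\item[(iii)] $H=|A|+\tau^2/\eta^2$, in Euclidean space, if $m_xd(x,A)\le\tau\le\rho$ for all $x\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
One class suffices if $P$ is empty or $\eta\ge\rho$, so assume otherwise. We assign a record to each center $c$. Centers with the same record form a class.

Let $o$ be a point of $P$ nearest to $c$, and let $r=d(o,c)$. Record $o$. Also record the partition of $P$ according to whether $m_xr\le\eta$, $\eta<m_xr<\rho$, or $m_xr\ge\rho$. The three parts are intervals in the order of the multipliers, so there are at most $n(n+1)^2$ choices so far. On the first part, the function is within $\eta$ of $\min\{m_xd(x,o),\rho\}$. On the third part it equals $\rho$. It remains to treat the middle part $P'$, if it is nonempty. Let $m_*=\max_{x\in P'}m_x$, so that $r<\rho/m_*$.

For (i), cover the ball of radius $\rho/m_*$ about $o$ by $(2\rho/\eta)^{D+1}$ balls of radius $\eta/m_*$. Record one that contains $c$.

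In Euclidean space, write $c=o+ry$ with $\|y\|=1$, and record $m_*r$ to within $\eta$. Since $\|x-c\|\ge r$, we have $\|x-c\|\ge\|x-o\|/2$. So the function equals $\rho$ whenever $m_x\|x-o\|>2\rho$, and we remove such points from $P'$. Let $c'=o+r'y'$ have the same record so far, and put $c''=o+ry'$. Then
\[
\bigl|\|x-c\|-\|x-c''\|\bigr|=\frac{2r|\ip{x-o}{y-y'}|}{\|x-c\|+\|x-c''\|}\le2|\ip{x-o}{y-y'}|,
\qquad m_x\|c'-c''\|\le\eta.
\]
It therefore suffices to record $\ip{m_x(x-o)}{y}$ to within $O(\eta)$ for all $x\in P'$.

The vectors $m_x(x-o)$ have norm at most $2\rho$, so Lemma~\ref{lem:linear} gives (ii).

For (iii), let $a(x)\in A$ be nearest to $x$, and write
\[
m_x(x-o)=m_x(x-a(x))+m_x(a(x)-o).
\]
The first summands have norm at most $\tau$, and we apply Lemma~\ref{lem:linear} to them. The second summands have norm at most $3\rho$, and those with the same anchor are parallel. For each anchor, record the inner product of $y$ with the longest of them to within $\eta$. This adds $O(|A|\log(2\rho/\eta))$ bits.
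\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}: error analysis}

If $\OPT_M(X)=0$, then~\eqref{eq:hyp} gives $n\le|A_M|\le2M$, which is false.

\paragraph{Size.}
There are at most $\lambda$ levels. At each level, at most $n/(8\lambda)$ points violate Step 2, and at most $n/(8\lambda)$ points are marked. At most $2M\le n/4$ further points are left over in Step 4. So there are at least $n/4$ pairs. Each loses a point with probability at least $1/2$, independently. By Hoeffding's inequality, at least $n/16$ points disappear except with probability $e^{-n/32}$.

\paragraph{Notation.}
Fix $k\le M$ and rescale the weights so that $\OPT_k(X)=1$. In this proof, $\lessapprox$ hides constants and powers of $\log(2M/f(M))$, and hence also powers of $\lambda$. Put
\[
\tau_j=\bigl(160\lambda^3f(j)/n\bigr)^{1/z},\qquad\delta=\tau_M,\qquad K=160\cdot8^z\lambda^3.
\]
By~\eqref{eq:hyp}, every typical point satisfies $u_x^{1/z}d(x,A_j)\le\tau_j$ at every level.

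For a point $x$ in a pair $e$, let $m_x=\mu_e^{1/z}\le u_x^{1/z}$ and $F_C(x)=m_xd(x,C)$. The error of the round is
\[
Z_C=\sum_{e=(x,y)}\sigma_e\bigl(F_C(x)^z-F_C(y)^z\bigr).
\]
The two points of a pair $(x,y)$ share an anchor in $A_M$. Hence
\begin{equation}\label{eq:pair}
|F_C(x)-F_C(y)|\le2\delta,\qquad\text{and also}\qquad\sum_{x\text{ paired}}F_C(x)^z\le\cost(Y,C).
\end{equation}

\paragraph{Expensive queries.}
Suppose $W=\cost(Y,C)\ge n^z$. By~\eqref{eq:pair}, H\"older's inequality and Lemma~\ref{lem:E}(iii),
\[
|Z_C|\le2z\delta\sum_xF_C(x)^{z-1}\le2z\delta\,n^{1/z}W^{1-1/z}\lessapprox Wf(M)^{1/z}/n\le W\,E(M).
\]
This holds for every choice of signs. It remains to fix a power of two $W\in[1,2n^z]$ and to show that $|Z_C|\lessapprox W\,E(M)$ on the family
\[
\mathcal C=\{C:|C|\le k,\ \cost(Y,C)\le W\}.
\]

\paragraph{Layers.}
For $0\le i\le\lceil\lambda/z\rceil$, put $\rho_i=2^i(W/n)^{1/z}$, and let $\rho_{-1}=0$. Define
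\[
\phi_i(t)=\min\{t,\rho_i\}^z-\min\{t,\rho_{i-1}\}^z.
\]
For $C\in\mathcal C$ we have $F_C(x)\le W^{1/z}$, so $F_C(x)^z=\sum_i\phi_i(F_C(x))$. We bound each of the $O(\lambda)$ layers separately.

Fix $i$. Write $\phi=\phi_i$, $\rho=\rho_i$ and $b=2^{iz}$, so that
\begin{equation}\label{eq:b}
\rho^z=bW/n,\qquad1\le b\le2^zn.
\end{equation}
The layer contributes $\ip{\sigma}{V_C}$ to $Z_C$, where $V_C(e)=\phi(F_C(x))-\phi(F_C(y))$ for $e=(x,y)$.

Call a paired point \emph{active} for $C$ if $\phi(F_C(x))\ne0$. For $i\ge1$, this requires $F_C(x)>\rho/2$. So in every layer, at most $2^zn/b$ points are active. Also, $\phi(t)$ is a $z\rho^{z-1}$-Lipschitz function of $\min\{t,\rho\}$. Therefore
\begin{equation}\label{eq:sparse}
V_C\text{ has }O(n/b)\text{ nonzero entries, each of size }O(\rho^{z-1}\delta).
\end{equation}

\begin{claim}[Few active clusters]\label{clm:active}
Let $j$ be a level with $\tau_j\le\rho/8$. For each $C\in\mathcal C$, at most $Kj/(2b)$ of the $j$-clusters contain an active point.
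\end{claim}

\begin{proof}
For $i=0$ we have $b=1$, and there are only $2j$ clusters. Let $i\ge1$ and let $x$ be active. Then $d(x,C)>u_x^{-1/z}\rho/2$.

Since $x$ is typical and unmarked, its $j$-cluster contains at least $n/(16\lambda j)$ typical points $y$ with $u_y\ge u_x$, counting $x$ itself. Each of them is within $\tau_ju_x^{-1/z}$ of the anchor. Hence $d(x,y)\le u_x^{-1/z}\rho/4$, and so $u_yd^z(y,C)\ge(\rho/4)^z$. By~\eqref{eq:b}, the cluster costs at least $bW/(4^{z+2}\lambda j)$. The total cost is at most $W$, and $4^{z+2}\lambda\le K/2$.
\end{proof}

\paragraph{Choosing $B$ and $R$.}
We may assume that some $C\in\mathcal C$ has an active point, since otherwise the layer vanishes. We claim that some $B\ge1$ satisfies
\begin{equation}\label{eq:B}
B\le f(B)\qquad\text{and}\qquad b/(2K)\le B\le b.
\end{equation}
If $b<K$, take $B=1$. Otherwise let $B$ be the largest power of two with $B\le b/K$. By~\eqref{eq:b}, $B\le n/8$, so $B$ is a level. Suppose that $f(B)\le b/K$. Then $\tau_B^z\le b/(8^zn)\le(\rho/8)^z$. Claim~\ref{clm:active} then bounds the number of $B$-clusters with an active point by $1/2$, a contradiction. So $f(B)>b/K\ge B$, which proves~\eqref{eq:B}.

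Put $R=(B/f(M))^{1/z}\ge1$. Conditions (A1) and (A2) hold at $M$, and $B\le k\le M$ by Lemma~\ref{lem:E}(i). Moreover,
\begin{equation}\label{eq:R}
\frac\rho\delta=\Bigl(\frac{bW}{160\lambda^3f(M)}\Bigr)^{1/z}\ge\frac RK.
\end{equation}

\paragraph{Covering the layer.}
In the doubling case, put $H=D$. In the Euclidean case, let $j$ be the smallest level such that
\begin{equation}\label{eq:j}
j/B\ge\bigl(f(j)/f(M)\bigr)^{2/z}=\tau_j^2/\delta^2,
\end{equation}
and put $H=\min\{\rho^2/\delta^2,\,j/B\}$. The level $M$ satisfies~\eqref{eq:j}, so $j$ exists. Also $j\ge B$, because $f(j)\ge f(M)$. In both cases $H\ge K^{-2}$.

We claim that for each integer $0\le t\le\lceil\lambda\rceil$, the vectors $V_C$ with $C\in\mathcal C$ split into classes of $\ell_\infty$-diameter $O(2^{-t}\rho^{z-1}\delta)$, with
\begin{equation}\label{eq:entropy}
\log(\text{number of classes})\lessapprox4^tkH.
\end{equation}
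Apply Lemma~\ref{lem:cover} to the paired points with $\eta=2^{-t}\delta$, and record the class of each center of $C$. Here $\log(2n+\rho/\eta)\lessapprox1$. Taking a minimum over the centers preserves the accuracy. Part (i) of that lemma gives~\eqref{eq:entropy} in the doubling case.

In the Euclidean case, part (ii) gives the bound $4^tk\rho^2/\delta^2$. If $\tau_j>\rho/8$, then $\rho^2/\delta^2\le64j/B$ by~\eqref{eq:j}, and we are done.

If $\tau_j\le\rho/8$, we obtain the bound $4^tkj/B$ from a second covering. First record which $j$-clusters contain an active point. By Claim~\ref{clm:active}, there are at most $Kj/b\le Kj/B$ of them, so this takes $O(\lambda Kj/B)$ bits. Outside these clusters, $\phi(F_C(x))=0$. Apply part (iii) to the paired points inside them, with their anchors as $A$ and with $\tau=\tau_j$. By~\eqref{eq:j}, each center needs $\lessapprox4^tj/B$ bits. Using the better of the two coverings proves~\eqref{eq:entropy}.

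\paragraph{Concentration.}
Apply Lemma~\ref{lem:chain} with~\eqref{eq:sparse} and~\eqref{eq:entropy}, and combine it with the deterministic bound that~\eqref{eq:sparse} provides. With probability at least $1-n^{-10}$,
\begin{equation}\label{eq:layer}
\sup_{C\in\mathcal C}|\ip\sigma{V_C}|\lessapprox\rho^{z-1}\delta\min\Bigl\{\frac nb,\sqrt{\frac{nkH}b}\Bigr\}
=W\,\frac\delta\rho\min\Bigl\{1,\sqrt{\frac{kbH}n}\Bigr\}.
\end{equation}

\paragraph{Choosing $h$.}
In the doubling case, $(B,D,R)$ is admissible at $M$. By~\eqref{eq:B} and~\eqref{eq:R}, the right side of~\eqref{eq:layer} is $\lessapprox W\,E(M)$.

In the Euclidean case, the right side of~\eqref{eq:layer} equals
\[
W\min\Bigl\{\frac\delta\rho,\ \sqrt{\frac{kb}n},\ \frac\delta\rho\sqrt{\frac{kbj}{Bn}}\Bigr\}
\lessapprox\frac WR\min\Bigl\{1,\sqrt{\frac{kB\min\{R^2,j/B\}}M}\Bigr\},
\]
again by~\eqref{eq:B} and~\eqref{eq:R}. Put
\[
h=\min\bigl\{R^2,\max\{1,j/(2B)\}\bigr\}\ge\tfrac12\min\{R^2,j/B\}.
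\]
It remains to check the second inequality of (A3), which here reads $h^{z/2}f(M)\le f(Bh)$. If $h=1$, it holds because $B\le M$. Otherwise $Bh\le j/2$, and the level $j/2$ violates~\eqref{eq:j}. Then
\[
h\le\frac j{2B}<\Bigl(\frac{f(j/2)}{f(M)}\Bigr)^{2/z}\le\Bigl(\frac{f(Bh)}{f(M)}\Bigr)^{2/z}.
\]
So $(B,h,R)$ is admissible at $M$, and~\eqref{eq:layer} is again $\lessapprox W\,E(M)$.

Finally, sum over the layers and take a union bound over the $O(n\lambda^2)$ choices of $k$, $W$ and $i$. Together with the size estimate, the failure probability is at most $n^{-2}$ when $n_0$ is large.\qed

\paragraph{Approximate anchors.}
Suppose that each $A_j$ is only an $\alpha$-approximate solution. The same proof applies after multiplying the right side of~\eqref{eq:hyp}, each $\tau_j^z$, and $K$ by $\alpha$. The error grows by a factor of $\alpha^{O(1)}$. Given the anchors, Algorithm~1 needs only distance computations, sorting and coin flips.

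\section*{AI methodology}

An AI system developed the results and wrote this manuscript. The proofs have not been independently reviewed or formally verified.

\appendix
\section{Auxiliary results}

\begin{lemma}[Properties of the error function]\label{lem:E}
The following hold for $E_D$, and for $E$ with $D=1$.
\begin{enumerate}
\item[(i)] Condition (A1) implies $B\le k$. Lowering $B$ or $h$ within $[1,\infty)$ preserves admissibility.
\item[(ii)] The function is nonincreasing in $N$.
\item[(iii)] Its value at $N$ lies between $f(N)^{1/z}\sqrt{k/N}$ and $\bigl(k^2Df(N)/N\bigr)^{1/(z+2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B>k$, then $f(B)\le1<B$. The rest of (i) follows because $f$ is nonincreasing. For (ii), a triple admissible at $N$ is admissible at every smaller $N$, with no smaller value.

The triple $(1,1,f(N)^{-1/z})$ gives the lower bound in (iii). In the Euclidean case, $h\le R^2$ and (A2) bound the value of any admissible triple by
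\[
\min\bigl\{1/R,\sqrt{kR^zf(N)/N}\bigr\}\le(kf(N)/N)^{1/(z+2)}.
\]
In the doubling case, (A2) and $B\le k$ bound the value by $f(N)^{1/z}\min\{1,\sqrt{k^2D/N}\}$, which is at most the stated quantity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed} and of~\eqref{eq:closedD}]
By Lemma~\ref{lem:E}(i), we may assume $j:=Bh\le N/k$. Take the least admissible $R$. The square of the value in~\eqref{eq:E} is then $k/N$ times
\[
\min\bigl\{B,\ B^{1-2/z}f(j)^{2/z},\ jB^{-2/z}f(N)^{2/z}\bigr\}.
\]
For $z\le2$, the last two terms are nonincreasing in $B$. They meet the first term at $B=f(j)$ and at $B=j^{z/(z+2)}f(N)^{2/(z+2)}$, respectively. Let $y$ be the smaller of these two numbers.

If $y\ge1$, the best choice is $B=y$, with value $y$. It is allowed because $y\le j$ and $y\le f(j)\le f(y)$. If $y<1$, the best choice is $B=1$, with value $\min\{f(j)^{2/z},jf(N)^{2/z}\}$. In both cases the value is the minimum in~\eqref{eq:closed}.

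Since $f(N)\le1$, it follows that $E(N)^2\le(k/N)\min\{\Gamma,(N/k)^{z/(z+2)}\}$. Thus $E(N)\le\eta$ for $N=\lceil k\eta^{-2}\min\{\Gamma,\eta^{-z}\}\rceil$. Take $\eta$ smaller than $\eps$ by a polylogarithmic factor and apply Theorem~\ref{thm:euclid}(a), or keep all of $X$ if $N\ge|X|$.

For~\eqref{eq:closedD}, take $h=D$ and $R=(B/f(N))^{1/z}$. The value is $f(N)^{1/z}\min\{B^{-1/z},B^{1/2-1/z}\sqrt{kD/N}\}$. Its supremum is at $B=1$ if $z\le2$, and at $B=\min\{\kappa,N/(kD)\}$ if $z>2$.
\end{proof}

\paragraph{The curves in Table~\ref{tab:examples} occur.}
Let $g(1),g(2),\ldots$ be convex, nonincreasing and eventually zero. Put weight $g(1)$ at the origin and weight $g(i)-g(i+1)$ at the $i$th basis vector. Opening the $j$ heaviest points costs $g(j)$. A center is at distance less than $1/2$ from at most one point, so $2^{-z}g(j)\le\OPT_j\le g(j)$. Each shape in the table gives such a sequence after multiplication by $(1-j/J)_+$ for a large $J$.

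\medskip
The last two lemmas are standard. For the first, see~\cite{Zha02}; the proof below is the perceptron argument. The second is a finite form of Dudley's chaining bound.

\begin{lemma}[Covering linear functionals]\label{lem:linear}
Given at most $n$ vectors of norm at most $\tau$, the unit ball can be split into at most $(2n+1)^{\tau^2/\eta^2}$ classes such that $|\ip v{y-y'}|\le2\eta$ for every given vector $v$ and all $y,y'$ in one class.
\end{lemma}

\begin{proof}
Given $y$, start from $\hat y=0$. While some given $v$ has $|\ip v{y-\hat y}|>\eta$, add $\pm\eta v/\tau^2$ to $\hat y$, with the sign of that inner product. Each step lowers $\|y-\hat y\|^2$ by at least $\eta^2/\tau^2$, so there are at most $\tau^2/\eta^2$ steps. Classify $y$ by its sequence of steps.
\end{proof}

\begin{lemma}[Chaining for sparse vectors]\label{lem:chain}
Let $n\ge2$ and $H\ge\log n$. Let $\mathcal V$ be a set of vectors, each with at most $s\le n$ nonzero entries, all of absolute value at most $a$. Suppose that for each integer $0\le t\le\lceil\log n\rceil$, the set $\mathcal V$ splits into at most $e^{4^tH}$ classes of $\ell_\infty$-diameter at most $2^{-t}a$. Then for independent uniform signs $\sigma$, with probability at least $1-n^{-10}$,
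\[
\sup_{V\in\mathcal V}|\ip\sigma V|\lesssim a\sqrt{sH}\,\log n.
\]
\end{lemma}

\begin{proof}
Fix a representative of each class. Let $V_t$ be the representative of $V$ in the $t$th partition, and let $V_{-1}=0$. The difference $V_t-V_{t-1}$ has Euclidean norm at most $3\cdot2^{-t}a\sqrt{2s}$, and it takes at most $e^{2\cdot4^tH}$ values.

By Hoeffding's inequality and a union bound, all these values have inner product $O(a\sqrt{sH})$ with $\sigma$, except with probability $e^{-20\cdot4^tH}$. Sum over $t$. At the last scale, $|\ip\sigma{V-V_t}|\le2sa/n\le2a$.
\end{proof}

\end{document}
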